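\documentclass[amssymb,amsmath,pre,nofootinbib]{revtex4}
\usepackage{bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof:]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries #1}]}{\hfill$\blacksquare$\end{trivlist}}
\newenvironment{remark}[1][Remark(s):]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries #1}]}{\end{trivlist}}
\newcommand{\G}{{\cal G}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\crs}{\operatorname{cr}}

\begin{document}

\title{Planar Wick Models are Easy by a Parity Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chernyak and Chertkov showed that a Wick binary model on a planar graph coincides, term by term, with a free fermion model on that graph, once the fermions are given a suitable orientation. We give a short self-contained proof of this theorem and of the existence of suitable orientations. All the signs are read from a list of the half-edges, sorted by height and then by angle. Planarity enters through one observation: of two non-crossing segments spanning a common range of heights, one stays to the left of the other.
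\end{abstract}

\maketitle

\section{Introduction}

Exact solutions of planar models, from the work of Kac and Ward \cite{KW} on the Ising model to that of Kasteleyn \cite{Kas} on dimers, turn a sum over configurations into a determinant or a Pfaffian. The right terms appear almost automatically, and the work lies in showing that they appear with the right signs. Chernyak and Chertkov \cite{CC} did this for a large family, the Wick Binary Graphical (WBG) models. A configuration of such a model is a set of edges with all degrees even, and the weight of a vertex is built from freely chosen pair weights by the fermionic Wick rule. Their main theorem identifies the WBG model with a Gaussian Grassmann Graphical (G$^3$) model whenever the signs in the latter form a \emph{suitable} orientation.

To show that suitable orientations exist, Ref.~\cite{CC} extends the graph to one of degree three, gives the extension a Kasteleyn orientation, treats simple cycles by Euler's formula, and reduces all other configurations to these by lifting and uncrossing moves. In this paper we replace that route by two short steps.
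\begin{itemize}
\item Moving one Grassmann variable around a closed walk gives the equivalence of the two models, for every suitable orientation.
\item Sort the half-edges by height and then by angle, and orient everything in increasing order. This orientation is suitable, because the only sign in question is $-1$ raised to a sum of even vertex degrees.
\end{itemize}

Several other treatments of the sign problem are known. Bravyi \cite{Bra} writes planar matchgate networks as Gaussian integrals with the help of Kasteleyn orientations, and Pham \cite{Pha} also imposes conditions on faces. Two shorter arguments are closest to ours. Landsberg, Morton and Norine \cite{LMN} obtain all signs from a linear order of the edges of a bipartite graph. They take the order from a closed curve that crosses every edge once, compare crossing numbers inside each of the two regions it bounds, and apply the formula for the Pfaffian of a sum. We share with them the idea of using a linear order and counting interlaced pairs. Chelkak, Cimasoni and Kassel \cite{CCK}, working with Ising weights, read the signs from square roots of the edge directions and use Whitney's relation between the rotation number of a closed curve and its self-intersections. With the principal square root their signs are ours, up to an overall sign, so we do not claim the orientation itself as new.

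Our contribution is the verification, Lemma~\ref{lem:shadow}. It needs no faces, auxiliary curve, rotation numbers or induction, and it uses neither Euler's formula nor the Jordan curve theorem. The lemma counts vertices lying to the right of an edge, as in the familiar ray test for a point in a polygon. It may be viewed as a static form of Speyer's proof of Kasteleyn's theorem \cite{Spe}, in which the drawing is deformed and a sign changes each time a vertex passes through an edge. The link between Pfaffian signs and crossings in a drawing goes back to \cite{Ste,Tes,Nor}.

Section~\ref{sec:def} defines the two models and states the theorem. Section~\ref{sec:equiv} proves their equivalence, and Section~\ref{sec:suitable} constructs a suitable orientation. Section~\ref{sec:dimer} applies the same count to dimers, and Section~\ref{sec:disc} closes with some comments.

\section{Objects, Models and the Statement}
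\label{sec:def}

The definitions in this Section are those of \cite{CC}. Let $\G=(\G_0,\G_1)$ be a finite simple graph drawn in the plane without crossings. As usual the edges are taken to be polygonal arcs. Only the cyclic order of the edges around each vertex enters the models. An edge $\{a,b\}$ has two \emph{half-edges}: $(a,b)$, which sits at $a$, and $(b,a)$, which sits at $b$. For $\gamma\subset\G_1$ we write $d_\gamma(a)$ for the number of half-edges of $\gamma$ at $a$.

\subsection{The Binary Model}

\begin{definition}[Decomposed cycle.]
A set $\gamma\subset\G_1$ is a $\mathbb{Z}_2$-cycle if every $d_\gamma(a)$ is even. A decomposed cycle $(\gamma,\xi)$ is a $\mathbb{Z}_2$-cycle together with a partition $\xi_a$, for each vertex $a$, of the half-edges of $\gamma$ at $a$ into pairs. Two pairs of $\xi_a$ intersect if their members alternate in the cyclic order around $a$. The number of such intersections is $N_a$, and $N(\gamma,\xi)=\sum_aN_a$.
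\end{definition}

{\bf WBG model.} Give each pair $\{(a,b),(a,c)\}$, $b\ne c$, an arbitrary weight $W^{(a)}_{bc}=W^{(a)}_{cb}$. Let $W_{\xi_a}$ be the product of the weights of the pairs in $\xi_a$, and put $W_\xi=\prod_aW_{\xi_a}$. The partition function is
\begin{equation}
Z_{\rm WBG}({\bm W})=\sum_{\gamma}\prod_{a\in\G_0}\Big(\sum_{\xi_a}(-1)^{N_a}W_{\xi_a}\Big)
=\sum_{(\gamma,\xi)}(-1)^{N(\gamma,\xi)}\,W_\xi ,
\label{WBG}
\end{equation}
where $\gamma$ runs over the $\mathbb{Z}_2$-cycles and empty products equal $1$.

\subsection{Orientations and the Fermion Model}

\begin{definition}[Orientation.]
A (complete) orientation $({\bm\sigma},{\bm\varsigma})$ consists of signs $\sigma_{ab}=-\sigma_{ba}=\pm1$ for the edges $\{a,b\}$, and signs $\varsigma^{(a)}_{bc}=-\varsigma^{(a)}_{cb}=\pm1$ for distinct neighbors $b,c$ of each vertex $a$.
\end{definition}

{\bf G$^3$ model.} Attach a Grassmann variable $\varphi_{ab}$ to each half-edge $(a,b)$, and set
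\begin{equation}
E_{\{a,b\}}=\sigma_{ab}\,\varphi_{ab}\varphi_{ba},\qquad
T^{(a)}_{bc}=\varsigma^{(a)}_{bc}\,\varphi_{ab}\varphi_{ac}=T^{(a)}_{cb}.
\end{equation}
These elements commute with one another and square to zero. The partition function is
\begin{equation}
Z_{{\rm G}^3}({\bm\sigma},{\bm\varsigma};{\bm W})=
\frac{\int\exp\Big(\sum_{a}\sum_{\{b,c\}}W^{(a)}_{bc}T^{(a)}_{bc}+\sum_{e\in\G_1}E_e\Big)\,d\varphi}
{\int\exp\Big(\sum_{e\in\G_1}E_e\Big)\,d\varphi},
\label{G3}
\end{equation}
where the Berezin integral extracts the coefficient of the product of all the variables, taken in some fixed order. (Our sums over unordered pairs absorb the factors $1/2$ of \cite{CC}.) The denominator is $\pm1$. The numerator is the Pfaffian of the $2|\G_1|\times2|\G_1|$ skew-symmetric matrix with entries $\varsigma^{(a)}_{bc}W^{(a)}_{bc}$ and $\sigma_{ab}$, so it can be computed in $O(|\G_1|^3)$ operations.

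\subsection{Equivalence of the Two Models}

Given $(\gamma,\xi)$, walk along the edges of $\gamma$, always leaving a vertex by the half-edge paired with the one of arrival. This splits $\gamma$ into closed walks $C_1,\dots,C_n$, which together use each edge of $\gamma$ and each pair of $\xi$ exactly once. The sign of such a walk $C=(c_1,\dots,c_l)$, with indices read modulo $l$, is
\begin{equation}
\varepsilon(C)=\prod_{i=1}^{l}\varsigma^{(c_i)}_{c_{i-1}c_{i+1}}\,\sigma_{c_ic_{i+1}} .
\end{equation}
It does not depend on the direction of the walk, since reversal flips all $2l$ factors.

\begin{definition}[Suitable orientation.]
An orientation is suitable if every decomposed cycle satisfies
\begin{equation}
\prod_{j=1}^n\big(-\varepsilon(C_j)\big)=(-1)^{N(\gamma,\xi)}.
\label{suitable}
\end{equation}
\end{definition}

\begin{theorem}[Chernyak and Chertkov.]
\label{thm}
Let $\G$ be a planar graph of arbitrary degree, drawn as above.

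(i) For every suitable orientation and all ${\bm W}$ we have $Z_{{\rm G}^3}({\bm\sigma},{\bm\varsigma};{\bm W})=Z_{\rm WBG}({\bm W})$, and the equality holds term by term.

(ii) A suitable orientation exists and can be constructed efficiently.
\end{theorem}

Part (i) is the main theorem of \cite{CC}. Part (ii) is the accompanying result that makes it applicable to every planar graph.

\section{Proof of the Equivalence}
\label{sec:equiv}

We expand Eq.~(\ref{G3}) as in \cite{CC}, keeping the sign explicit. Write $E_\gamma=\prod_{e\in\gamma}E_e$, and let $T_\xi$ be the product of the $T^{(a)}_{bc}$ over all the pairs of $\xi$.

\begin{proof}[Proof of Theorem \ref{thm}(i):]
Consider one of the closed walks $C=(c_1,\dots,c_l)$ of a decomposed cycle. Moving the first variable past the other $2l-1$ gives
\[
\prod_{i=1}^l\big(\varphi_{c_ic_{i-1}}\varphi_{c_ic_{i+1}}\big)=-\prod_{i=1}^l\big(\varphi_{c_ic_{i+1}}\varphi_{c_{i+1}c_i}\big).
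\]
So the product of the $T$'s along $C$ is $-\varepsilon(C)$ times the product of the $E$'s along $C$. Multiplying over the walks we obtain, for any orientation,
\begin{equation}
T_\xi=\prod_{j=1}^n\big(-\varepsilon(C_j)\big)\;E_\gamma .
\label{key}
\end{equation}

The integrand in the numerator of Eq.~(\ref{G3}) is $\prod_{a,\{b,c\}}\big(1+W^{(a)}_{bc}T^{(a)}_{bc}\big)\prod_e(1+E_e)$. A term of this product survives integration when it contains each variable exactly once. If $\gamma$ is the set of edges whose factor $E_e$ is absent from the term, this says that its factors $T$ pair up the half-edges of $\gamma$ at every vertex. Hence the surviving terms are $W_\xi\,T_\xi\,E_{\G_1\setminus\gamma}$, one for each decomposed cycle. By Eqs.~(\ref{key}) and (\ref{suitable}), such a term equals $(-1)^{N(\gamma,\xi)}W_\xi\,E_{\G_1}$. The denominator is $\int E_{\G_1}d\varphi$, so the term contributes $(-1)^{N(\gamma,\xi)}W_\xi$, exactly as in Eq.~(\ref{WBG}).
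\end{proof}

\section{A Suitable Orientation from Sorting}
\label{sec:suitable}

\subsection{Sorted Half-Edges and the Sweep Orientation}

We may assume that all edges are straight, by placing a new vertex at each bend. Indeed, if a vertex $m$ was inserted in the edge $\{a,b\}$, an orientation of the new graph gives one of the old graph by setting $\sigma_{ab}=\sigma_{am}\varsigma^{(m)}_{ab}\sigma_{mb}$ and keeping the other signs. The decomposed cycles of the two graphs correspond bijectively, with the same $N$ and the same $\varepsilon(C_j)$, so suitability is inherited. After a rotation we may also assume that the vertices have distinct heights.

\begin{definition}[Sweep order and sweep orientation.]
Order the half-edges $(a,b)$ by increasing height of $a$ and, for equal $a$, by increasing angle $\arg(b-a)\in(-\pi,\pi)$. Denote this order by $\prec$. The sweep orientation is given by
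\begin{equation}
\sigma_{ab}=+1\iff(a,b)\prec(b,a),\qquad
\varsigma^{(a)}_{bc}=+1\iff(a,b)\prec(a,c).
\label{sweep}
\end{equation}
\end{definition}

Thus the half-edges at a vertex are consecutive and appear in counterclockwise order: first the downward ones from left to right, then the upward ones from right to left.

Two disjoint pairs of half-edges \emph{interlace} if their members alternate in the order $\prec$. Equivalently, exactly one member of either pair lies between the members of the other. Regarding an edge as the pair of its half-edges, let $\crs(\gamma)$ be the number of unordered pairs of edges of $\gamma$ that interlace.

\subsection{The Sweep Orientation Is Suitable}

The \emph{shadow} $S(e)$ of an edge $e$ is the set of vertices that lie to the right of an interior point of $e$, at the same height as that point.

\begin{lemma}
\label{lem:shadow}
For any set of edges $\gamma$,
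\begin{equation}
\crs(\gamma)\equiv\sum_{e\in\gamma}\;\sum_{v\in S(e)}d_\gamma(v)\pmod 2 .
\label{shadow}
\end{equation}
In particular, $\crs(\gamma)$ is even for every $\mathbb{Z}_2$-cycle.
\end{lemma}

\begin{proof}
Let $e^-\prec e^+$ be the half-edges of $e$. If two edges have no interior points at a common height, then both half-edges of the lower one precede both half-edges of the upper one, and they do not interlace. Otherwise, since they do not cross, one of them lies to the right of the other at all such heights. Test each of these pairs for interlacing by counting the half-edges of the right edge that lie between those of the left edge. This gives
\[
\crs(\gamma)\equiv\sum_{e\in\gamma}\#\{h:\ e^-\prec h\prec e^+,\ \ h\text{ belongs to an edge of $\gamma$ to the right of }e\}\pmod 2 .
\]
The half-edges between $e^-$ and $e^+$ are of three kinds.
\begin{enumerate}
\item Those after $e^-$ at the lower end of $e$. They point upward, and their edges lie to the left of $e$.
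\item Those before $e^+$ at the upper end of $e$. They point downward, and their edges lie to the left of $e$.
\item All the half-edges at a vertex $v$ whose height is strictly between those of the ends of $e$. Their edges lie on the same side of $e$ as $v$.
\end{enumerate}
So the half-edges counted for $e$ are precisely the half-edges of $\gamma$ at the vertices of $S(e)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}(ii):]
Take the sweep orientation and a decomposed cycle $(\gamma,\xi)$. Let $\Phi\ne0$ be the product of the variables of all half-edges of $\gamma$, in increasing order. By Eq.~(\ref{sweep}), each of $E_\gamma$ and $T_\xi$ is a product of these same variables, grouped into commuting factors $\varphi_h\varphi_k$ with $h\prec k$. List the factors by increasing $h$. Two factors then create $0$, $1$ or $2$ inversions according as their pairs are separated, interlaced or nested. Hence each product equals $\Phi$ times $-1$ raised to the number of interlacings.

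For $E_\gamma$ this number is even by Lemma~\ref{lem:shadow}. For $T_\xi$ it is $N(\gamma,\xi)$, because pairs at different vertices are separated, while pairs at one vertex interlace exactly when they alternate around it. Therefore
\[
E_\gamma=\Phi,\qquad T_\xi=(-1)^{N(\gamma,\xi)}\,\Phi ,
\]
and comparison with Eq.~(\ref{key}) gives Eq.~(\ref{suitable}). The construction is efficient, since each sign in Eq.~(\ref{sweep}) costs one comparison of heights or of angles.
\end{proof}

\section{Example: Dimer Model}
\label{sec:dimer}

Kasteleyn's theorem was not used above. In fact it follows from the same count. Let $\G$ be drawn with straight edges and with an even number of vertices, all at distinct heights, and let $w_e$ be edge weights. Index a skew-symmetric matrix $K$ by the vertices in order of height. For an edge $e=\{a,b\}$ with $a$ below $b$ put
\[
K_{ab}=(-1)^{|S(e)|}\,w_e ,
\]
and put $K_{ab}=0$ for non-edges. The inversion count just used shows that a perfect matching $M$ enters $\Pf K$ with the permutation sign $(-1)^{\crs(M)}$. All its degrees equal one, so Eq.~(\ref{shadow}) reads $\crs(M)\equiv\sum_{e\in M}|S(e)|$. The two signs cancel, and $\Pf K=\sum_M\prod_{e\in M}w_e$.

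\section{Discussion}
\label{sec:disc}

The equivalence of the WBG and G$^3$ models reduces to the algebraic identity (\ref{key}) and the parity count (\ref{shadow}). The graph need not be connected, and bridges and vertices of low or high degree need no separate treatment. The hypothesis of Theorem~\ref{thm}(i) cannot be weakened. For any orientation, Section~\ref{sec:equiv} shows that the coefficient of $W_\xi$ in $Z_{{\rm G}^3}$ is the left side of Eq.~(\ref{suitable}), and different decomposed cycles give different monomials. So equality for all ${\bm W}$ forces suitability.

In \cite{CC} part (ii) is obtained by showing that orientations induced from a Kasteleyn orientation of the extended graph are suitable. We have not reproved the statement about that particular family, since the sweep orientation takes over its role. The reductions of the Ising, ice and dimer models to WBG form by gauge transformations \cite{CC} do not involve the orientation, and they combine with Eq.~(\ref{sweep}) unchanged.

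\end{document}
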